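\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Log-concavity of a Mixture of Equally Spaced Beta Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A non-negative sequence $\{\alpha_n\}_{n=0}^N$, not identically zero, is \emph{log-concave} if its support is an interval and $\alpha_n^2\ge\alpha_{n-1}\alpha_{n+1}$. Given a real number $M>0$ and real \emph{nodes} $0\le s_0<\dots<s_N\le M$, the mixture of the distributions $Beta(s_n+1,M-s_n+1)$ with weights $\alpha_n$ has density proportional to
\begin{equation}\label{f}
f(x)=\sum_{n=0}^N\alpha_n\binom{M}{s_n}x^{s_n}(1-x)^{M-s_n},\qquad 0<x<1,
\end{equation}
where $\binom Ms=\frac{\Gamma(M+1)}{\Gamma(s+1)\Gamma(M-s+1)}$. The corresponding mixture of Gamma distributions is
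\begin{equation}\label{g}
g(x)=\sum_{n=0}^N\alpha_n\frac{x^{s_n}e^{-x}}{\Gamma(s_n+1)},\qquad x>0.
\end{equation}

Mu \cite{mu} shows that log-concave weights make $f$ log-concave, and even make $f^{1/M}$ concave, when the nodes are the integers $0,\dots,M$. He proves the same for a continuous mixture over $(0,M)$ with $M>1$. For integer nodes see also \cite{bbr} and, in the Gamma case, \cite{bs}. These results concern nodes at spacing one and at spacing zero. We ask how far apart the nodes can be.

Other spacings have been studied with equal weights. The sum \eqref{f} with $s_n=nh$ and $M=Nh$ is the subject of the neo-classical inequality \cite{lyons,hh}. Gerhold and Simon \cite{gs} show that $\sum_{n\ge0}x^{nh}/\Gamma(nh+1)$ is log-concave for $0<h<1$ and log-convex for $1<h<2$. This suggests that spacing one is the limit. However, once the nodes keep a fixed distance from the endpoints, the limit turns out to be $3$ for Beta mixtures and $4$ for Gamma mixtures.

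Let $h>0$ and $a\ge0$. Call the pair $(h,a)$ \emph{Beta-admissible} if $f$ is log-concave for all $M$ and $N$, all log-concave weights, and all nodes $s_n=s_0+nh$ that lie in $[a,M-a]$. Call it \emph{Gamma-admissible} if the same holds for $g$, with the nodes in $[a,\infty)$. Our results are as follows.

\begin{theorem}\leavevmode
\begin{enumerate}
\item[(i)] If $h\le2$, then $(h,a)$ is Beta-admissible if and only if $a\ge\max\{0,h-1\}$.
\item[(ii)] If $2<h\le3$, then $a\ge h$ is sufficient and $a\ge h(h-1)/2$ is necessary. In particular, $(3,a)$ is Beta-admissible if and only if $a\ge3$.
\item[(iii)] If $h>3$, then $(h,a)$ is not Beta-admissible for any $a$.
\end{enumerate}
For an admissible pair, $f^{1/M}$ is concave for all the mixtures in the definition. For any other pair, one of these mixtures has a strict local minimum in $(0,1)$.
\end{theorem}

\begin{theorem}\leavevmode
\begin{enumerate}
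\item[(i)] If $h\le2$, then $(h,a)$ is Gamma-admissible if and only if $a\ge\max\{0,h-1\}$.
\item[(ii)] If $2<h\le4$, then $a\ge h$ is sufficient and $a\ge h-1$ is necessary. Moreover, $(4,a)$ is Gamma-admissible if and only if $a\ge4$.
\item[(iii)] If $h>4$, then $(h,a)$ is not Gamma-admissible for any $a$.
\end{enumerate}
\end{theorem}

We do not determine the least admissible $a$ for $2<h<3$ in Theorem 1, or for $2<h<4$ in Theorem 2. Both theorems rest on a contraction principle, in which the weights need not be log-concave and the nodes need not be equally spaced.

\begin{theorem}
Take any non-negative weights, not all zero, and any nodes. Let $0<\eta\le1$ and $b,c\ge0$. If $f^{1/M}$ is concave, then the mixture with the same weights, nodes $\eta s_n+b$ and parameter $M'=\eta M+b+c$ has a concave $M'$-th root. If $g$ is log-concave, then so is the Gamma mixture with the same weights and nodes $\eta s_n+b$.
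\end{theorem}

For the three usual grids on an interval, the answer is complete:

\begin{cor}
Fix $h>0$, and let $M$ range over the positive integer multiples of $h$. All log-concave Beta mixtures over the nodes
\[
\{0,h,\dots,M\},\qquad\{\tfrac h2,\tfrac{3h}2,\dots,M-\tfrac h2\},\qquad\{h,2h,\dots,M-h\}
\]
have log-concave densities if and only if $h\le1$, $h\le2$, $h\le3$, respectively.
\end{cor}

The proof in \cite{mu} uses the fact that differentiation moves each node by one, which takes us off a progression of general step. We instead deform the nodes and examine the first moment at which concavity could fail. This kind of continuity argument is familiar from elliptic equations \cite{cf}.

\section{Proof of the Theorems}

We begin by restating concavity as a bound on a variance. Put $t_n=M-s_n$. For $z>0$, let $(s,t)$ take the value $(s_n,t_n)$ with probability proportional to
\begin{equation}\label{law}
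\frac{\alpha_nz^{s_n}}{\Gamma(s_n+1)\Gamma(t_n+1)},\qquad\text{and let}\qquad D(z)=\frac{\E s\cdot\E t}{M}-\Var s.
\end{equation}
Differentiating \eqref{f} gives, with $z=x/(1-x)$,
\begin{equation}\label{dict}
\frac{f'}{f}=\frac{\E s-Mx}{x(1-x)},\qquad
\frac{f''}{f}-\frac{M-1}{M}\Big(\frac{f'}{f}\Big)^2=-\frac{D(z)}{x^2(1-x)^2}.
\end{equation}
So $f^{1/M}$ is concave if and only if $D\ge0$ on $(0,\infty)$. We then call the mixture \emph{good}. For fixed $N$, this property passes to limits of the parameters. If all nodes lie in $(0,M)$, then $D$ extends continuously to $[0,\infty]$ and is positive at both ends.

Suppose that $D(z)<0$ for some $z$. Replacing $\alpha_n$ by $\alpha_n\zeta^{s_n}$ for a suitable $\zeta>0$, we can attach the same law to the point $x=\E s/M$, and there $f'=0<f''$ by \eqref{dict}. For equally spaced nodes, this replacement keeps the weights log-concave. Hence a pair is Beta-admissible exactly when all of its mixtures are good, and the last two assertions of Theorem 1 follow.

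Similarly, $x^2(\log g)''=\Var s-\E s$ under the law proportional to $\alpha_nx^{s_n}/\Gamma(s_n+1)$. So $g$ is log-concave if and only if $\Var s\le\E s$ under all these laws.

We need four lemmata. The first is a standard comparison of relatively log-concave laws, see Whitt \cite{whitt}.

\begin{lemma}
If equal weights on equally spaced nodes give a good mixture, then so do all log-concave weights on these nodes. The same holds for log-concavity of Gamma mixtures, where the equal weights may be placed on an infinite progression.
\end{lemma}

\begin{proof}
Let $p$ be one of the laws attached to the log-concave weights. We may assume that it is not a point mass. By continuity, some law $p'$ attached to the equal weights has the same mean. The sequence $p_n/p'_n$ is log-concave, so unless $p=p'$, the set where $p_n>p_n'$ is an interval $\{i,\dots,j\}$. Then
\[
\Var_ps-\Var_{p'}s=\sum_n(p_n-p'_n)(s_n-s_i)(s_n-s_j)\le0,
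\]
since every term is non-positive.
\end{proof}

In the next two lemmata the mixture is good, all nodes lie in $(0,M)$, and $D(z_0)=0$. Expectations are taken at $z_0$, and we write
\[
m=\E s,\qquad\sigma=m/M,\qquad\rho=1-\sigma,\qquad V=\Var s=m\rho.
\]
We also write $(s)_\gamma=\Gamma(s+1)/\Gamma(s+1-\gamma)$.

\begin{lemma}
There is a continuous function $q\ge0$ on $(0,1)$, not identically zero, such that for every $\gamma<3$ the integral $\mu_\gamma=\int_0^1q(u)(1-u)^{-\gamma-1}\,du$ is finite and
\begin{equation}\label{mellin}
\E\big[(s)_\gamma(s-m-\gamma\rho)\big]=\frac{\mu_\gamma}{\Gamma(-\gamma)}.
\end{equation}
In particular, $0<\mu_0<\mu_1<\mu_2$.
\end{lemma}

\begin{proof}
Let $R(u)=(\E u^s)^{1/M}$. Then $R(0)=0$, $R(1)=1$, $R'(1)=\sigma$, and $Mu^2R''(u)/R(u)=-D(z_0u)$. Define $L(u)=(\rho+\sigma u)R'(u)-\sigma R(u)$ and
\[
q(u)=MR(u)^{M-1}L(u)=\E\big[\rho su^{s-1}-\sigma tu^s\big].
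\]
We have $L(1)=0$ and $L'=(\rho+\sigma u)R''\le0$, so $q\ge0$ on $(0,1)$. If $q$ vanished identically, then $R$ would equal $\rho+\sigma u$, contrary to $R(0)=0$. Since $D\ge0$, its zero at $z_0$ is at least double. Hence $q(u)=O((1-u)^3)$ near $1$. Also $q$ is integrable near $0$, so $\mu_\gamma$ is analytic for $\operatorname{Re}\gamma<3$.

For $\gamma<0$, Euler's Beta integral gives $\mu_\gamma=\Gamma(-\gamma)\,\E[(s)_\gamma(\rho(s-\gamma)-\sigma t)]$. This is \eqref{mellin}, because $\rho s-\sigma t=s-m$. Analytic continuation extends it to all $\gamma<3$.
\end{proof}

\begin{lemma}
Let $K=(s-m)^2-(\rho-\sigma)(s-m)-V$ and $\psi=\Gamma'/\Gamma$. Then
\begin{align*}
\E[K\psi(s+1)]&=\mu_1+(m-\sigma)\mu_0-\rho^2,\\
\E[sK\psi(s+1)]&=\rho V-2(\mu_2-\mu_1)-m\mu_1.
\end{align*}
\end{lemma}

\begin{proof}
Write $\psi$ for $\psi(s+1)$ and $P_j$ for $(s)_j(s-m-j\rho)$. We differentiate \eqref{mellin} at $\gamma=0,1,2$. At these points the derivatives of $1/\Gamma(-\gamma)$ are $-1,1,-2$, and those of $(s)_\gamma$ are $\psi$, $s\psi-1$ and $s(s-1)\psi-(2s-1)$. Using $V=m\rho$, we get
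\begin{align*}
\E[P_0\psi]&=-\mu_0+\rho,\\
\E[P_1\psi]&=\mu_1+\rho(m-1),\\
\E[P_2\psi]&=-2\mu_2+\rho\big(V+(m-1)(m-2)\big).
\end{align*}
The lemma now follows from the polynomial identities $K=P_1-(m-\sigma)P_0$ and $sK=P_2+(2-m)P_1$.
\end{proof}

\begin{lemma}
A Beta-admissible pair is Gamma-admissible. A Gamma-admissible pair has $h\le4$ and $a\ge h-1$, and it has $a\ge4$ if $h=4$.
\end{lemma}

\begin{proof}
Fix the nodes and weights, put $z=x/M$ in \eqref{law}, and let $M\to\infty$. The law tends to the Gamma law at $x$, and $D\ge0$ implies $\Var s\le\E s$. This proves the first claim.

Now let $(h,a)$ be Gamma-admissible and $r\ge a$. The function
\[
W(x)=\sum_{n\ge0}\frac{x^{r+nh}}{\Gamma(r+nh+1)}=x^rE_{h,r+1}(x^h)
\]
is log-concave, being a limit of log-concave functions. Here $E_{h,r+1}$ is the Mittag-Leffler function. Its classical expansion as $x\to\infty$ \cite[Chapter 4]{gkmr} reads
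\begin{align*}
hW(x)-e^x={}&2\sum_{1\le j<h/2}e^{x\cos(2\pi j/h)}\cos\Big(x\sin\frac{2\pi j}h-\frac{2\pi jr}h\Big)\\
&-\frac{hx^{r-h}}{\Gamma(r+1-h)}+O(x^{r-2h}).
\end{align*}
The log-concave function $he^{-x}W(x)$ tends to $1$, so it is non-decreasing. Therefore $hW(x)-e^x\le0$ for all $x$.

If $h>4$, or if $h=4$ and $r<4$, the oscillating term $j=1$ has the largest order, and the right side takes positive values. If $h<4$ and $a<h-1$, choose $r\ge a$ in $(h-2,h-1)$. The exponential terms then decay and $\Gamma(r+1-h)<0$, so the right side is eventually positive. Each case is a contradiction.
\end{proof}

\noindent\textbf{Proof of Theorem 3:} We discard the nodes of weight zero and assume $(\eta,b,c)\ne(1,0,0)$. Suppose first that all nodes lie in $(0,M)$. For $0\le\tau\le1$, put
\[
\eta_\tau=1-\tau(1-\eta),\qquad s_n(\tau)=\eta_\tau s_n+\tau b,\qquad t_n(\tau)=\eta_\tau t_n+\tau c.
\]
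The velocities are $\dot s=-\kappa s+\lambda$ and $\dot t=-\kappa t+\tilde\lambda$, where $(\kappa,\lambda,\tilde\lambda)=(1-\eta,b,c)/\eta_\tau$. Since $s_n(\tau)$ is an increasing affine function of $s_n$, the laws \eqref{law} at time $\tau$ can be parametrized as
\[
p_n\propto\frac{\alpha_nz^{s_n}}{\Gamma(s_n(\tau)+1)\Gamma(t_n(\tau)+1)}.
\]
The resulting function $D(\tau,z)$ and its $\tau$-derivative are continuous on $[0,1]\times[0,\infty]$, and $D>0$ at $z=0$ and $z=\infty$.

Suppose that the mixture is good at time $\tau$ and that $D(\tau,z_0)=0$. We claim that $\partial_\tau D(\tau,z_0)>0$. Use the notation of Lemmata 2 and 3 for the mixture at time $\tau$, and mark with a tilde the quantities $m$ and $\mu_\gamma$ obtained by exchanging $s$ and $t$. This exchange swaps $\sigma$ and $\rho$, and it leaves $V$ and $K$ unchanged.

The derivative has two parts. First hold the probabilities fixed and move the nodes. Then $\E s\,\E t/(\E s+\E t)$ changes at rate $-\kappa V+\lambda\rho^2+\tilde\lambda\sigma^2$, and the variance changes at rate $-2\kappa V$. The contribution is
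\[
\kappa V+\lambda\rho^2+\tilde\lambda\sigma^2.
\]
Next hold the nodes fixed and move the probabilities. Up to normalization, $\log p_n$ changes at rate $w=-\dot s\,\psi(s+1)-\dot t\,\psi(t+1)$. Since $\E K=0$, the contribution is
\[
\operatorname{Cov}\big(w,\,(\rho-\sigma)s-(s-m)^2\big)=-\E[wK].
\]
Adding the two parts and applying Lemma 3 to both $s$ and $t$, we obtain
\begin{align*}
\partial_\tau D={}&\kappa\big[2(\mu_2-\mu_1)+m\mu_1\big]+\lambda\big[\mu_1+(m-\sigma)\mu_0\big]\\
&+\kappa\big[2(\tilde\mu_2-\tilde\mu_1)+\tilde m\tilde\mu_1\big]+\tilde\lambda\big[\tilde\mu_1+(\tilde m-\rho)\tilde\mu_0\big].
\end{align*}
All four brackets are positive by Lemma 2, which proves the claim.

Thus at a good time $\tau<1$, the derivative $\partial_\tau D$ is positive on a neighborhood of the compact zero set of $D(\tau,\cdot)$. Outside that neighborhood, $D(\tau,\cdot)$ has a positive lower bound. So all slightly later times are good. The set of good times is closed and contains $0$, hence it contains $1$.

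If some node equals $0$ or $M$, replace $(s_n,t_n)$ by $(s_n+\delta,t_n+\delta)$ and adjust the weights so that the probabilities in \eqref{law} do not change. This increases $D$. Apply the case already proved and let $\delta\to0$.

Finally, let $g$ be log-concave. Fix $\delta>0$ and take $M\ge(s_N+\delta)^2/\delta$. Consider the Beta mixture with nodes $s_n+\delta$ and weights $\alpha_n\Gamma(s_n+\delta+1)\Gamma(t_n+1)/\Gamma(s_n+1)$, where now $t_n=M-s_n-\delta$. Its laws are those of $g$ shifted by $\delta$, so $D\ge\delta-(s_N+\delta)^2/M\ge0$. By the Beta case with $c=0$, the variance is at most the mean for each law on the nodes $\eta(s_n+\delta)+b$ proportional to
\[
\frac{\alpha_nz^{s_n}}{\Gamma(\eta(s_n+\delta)+b+1)}\cdot\frac{\Gamma(s_n+\delta+1)}{\Gamma(s_n+1)}\cdot\frac{\Gamma(t_n+1)}{\Gamma(\eta t_n+1)}.
\]
As $M\to\infty$, the last factor has the form $C_M\zeta_M^{s_n}(1+o(1))$, and $\zeta_M$ can be absorbed into $z$. Letting $M\to\infty$ and then $\delta\to0$ completes the proof.\qed

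\medskip
Lemma 1 and Theorem 3 have two consequences that we use below. To prove $(h,a)$ Beta-admissible, it is enough to show that the mixture
\begin{equation}\label{base}
\alpha_n=1,\qquad s_n=a+nh,\qquad M=2a+Nh
\end{equation}
is good for every $N\ge1$. And if $(h,a)$ is admissible in either sense, then so is $(\eta h,\eta a)$ for $0<\eta\le1$.

\medskip
\noindent\textbf{Proof of Theorem 1:} \emph{Sufficiency for $h\le2$.} Let $1<h<2$ and fix $N\ge1$. We first show that if $a\ge h-1$ and the mixture \eqref{base} is good, then $D$ has no zero.

Suppose that $D(z)=0$. Since $\Gamma(-h)>0$, Lemma 2 with $\gamma=h$, applied to $s$ and to $t$, gives
\[
X:=\E\big[(s)_h(\rho(s-h)-\sigma t)\big]>0,\qquad Y:=\E\big[(t)_h(\sigma(t-h)-\rho s)\big]>0.
\]
Extend the progression by $s_{N+1}=s_N+h$ and $t_{N+1}=t_N-h$, and put
\[
v_n=\frac{z^{s_n-h}\,\big(\rho(s_n-h)-\sigma t_n\big)}{\Gamma(s_n-h+1)\Gamma(t_n+1)},\qquad0\le n\le N+1.
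\]
If $C>0$ is the normalizing factor in \eqref{law}, then $z^{-h}X=C\sum_{n=0}^Nv_n$ and $Y=-C\sum_{n=1}^{N+1}v_n$. Adding, we find $v_0>v_{N+1}$.

On the other hand, the reciprocal Gamma factors in $v_0$ and $v_{N+1}$ are non-negative, because $a-h+1\ge0$. The linear factors are $s_0-m-\rho h<0$ and $s_N-m+\sigma h>0$, respectively. So $v_0\le0\le v_{N+1}$, a contradiction.

It follows that the set of $a\in[h-1,\infty)$ for which \eqref{base} is good is relatively open. It is also closed, and it contains all large $a$, since $D\ge a/2-(Nh)^2/4$. Hence it contains $h-1$. By taking limits, $(h,h-1)$ is Beta-admissible for $1\le h\le2$. Contracting the pair $(1,0)$ gives $(h,0)$ for $h<1$.

\smallskip
\emph{Sufficiency for $2<h\le3$.} By contraction, we need only treat \eqref{base} with $h=a=3$. Then $M\ge9$ is a multiple of $3$. With $y=1-x$ and $\omega=e^{2\pi i/3}$, we have
\[
f(x)=\tfrac13+\tfrac23\operatorname{Re}(y+\omega x)^M-x^M-y^M.
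\]
Put $k=M-2\ge7$. By symmetry we may assume $z=x/y\le1$. Since $|\omega-1|^2=3$,
\[
f''(x)\le M(M-1)\,y^k\big[2(1-z+z^2)^{k/2}-1-z^k\big].
\]
By \eqref{dict}, $D(z)\ge0$ whenever the bracket is non-positive. We distinguish three ranges.

If $1/3\le z\le1$, then $\theta=z+1/z$ lies in $[2,10/3]$, and
\[
1+z^6-2(1-z+z^2)^3=z^3(\theta-2)(4\theta-1-\theta^2)\ge0.
\]
The power mean inequality gives $(1-z+z^2)^{1/2}\le(\frac{1+z^6}2)^{1/6}\le(\frac{1+z^k}2)^{1/k}$, so the bracket is non-positive.

If $5/(2k)\le z\le1/3$, then $(1-z+z^2)^{k/2}\le e^{-kz/3}\le e^{-5/6}<1/2$, so the bracket is negative.

If $z\le5/(2k)$, we estimate $D$ directly. The ratio of consecutive probabilities in \eqref{law} is at most $(kz)^3/120<2/15$. So the index $n$ is stochastically smaller than a geometric variable on $\{0,1,\dots\}$ with ratio $2/15$, whose second moment is $34/169$. Thus
\[
\Var s\le9\cdot\frac{34}{169}<2\le\frac{3(M-3)}M\le\frac{\E s\cdot\E t}M.
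\]

\smallskip
\emph{Necessity in (i) and (ii).} Lemma 4 gives $a\ge h-1$. The mixture \eqref{base} with $N=1$ has
\begin{equation}\label{two}
D(1)=\frac{M-h^2}4,\qquad M=2a+h,
\end{equation}
which gives $a\ge h(h-1)/2$.

\smallskip
\emph{The case $h>3$.} Fix $a$, and take \eqref{base} with $N$ odd and large. Let $B(s)=\binom Ms\big((2s-M)^2-M\big)$ for real $s$. At $z=1$ the mean is $M/2$, so $D(1)<0$ if and only if $\sum_{n=0}^NB(a+nh)>0$.

We first bound the terms of this sum that lie outside $0\le n\le N$. For $u\ge1$ and $M\ge3$, the reflection formula gives
\[
\Big|\binom M{-u}\Big|\le\int_0^1x^{u-1}(1-x)^M\,dx\le\frac6{u^4}.
\]
For each of the finitely many points $s=a+nh$ in $(-1,a)$, we have $\binom Ms=O(M^a)$. By the symmetry $B(s)=B(M-s)$, the terms with $n<0$ or $n>N$ therefore add up to $O(M^{a+2})$. The same bound shows that $B(s)=O(s^{-2})$ as $|s|\to\infty$.

Next, Cauchy's integral
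\[
\binom M{M/2+v}=\frac1{2\pi}\int_{-\pi}^\pi\Big(2\cos\frac\xi2\Big)^Me^{iv\xi}\,d\xi
\]
and two integrations by parts give
\[
B(M/2+v)=-\frac{4M(M-1)}{2\pi}\int_{-\pi}^\pi\sin^2\frac\xi2\,\Big(2\cos\frac\xi2\Big)^{M-2}e^{iv\xi}\,d\xi.
\]
Since $N$ is odd, Poisson summation yields
\begin{equation}\label{alias}
\sum_{n\in\mathbb Z}B(a+nh)=\frac{8M(M-1)}h\sum_{1\le j<h/2}(-1)^{j+1}\sin^2\frac{\pi j}h\,\Big(2\cos\frac{\pi j}h\Big)^{M-2}.
\end{equation}
The term $j=1$ is positive and dominates the others. It grows exponentially in $M$, because $2\cos(\pi/h)>1$ for $h>3$. Hence $D(1)<0$ for large odd $N$.\qed

\medskip
Terms like those in \eqref{alias} also appear in the fractional binomial theorem of Hara and Hino \cite{hh}. Here they explain the threshold. Removing the nodes near the endpoints changes the sum by only a polynomial in $M$, and this cannot compensate once $2\cos(\pi/h)$ exceeds $1$.

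\medskip
\noindent\textbf{Proof of Theorem 2:} All the necessary conditions are in Lemma 4, and sufficiency for $h\le2$ follows from Lemma 4 and Theorem 1. By contraction, it remains to show that $(4,4)$ is Gamma-admissible. The function
\[
W(x)=\sum_{n\ge1}\frac{x^{4n}}{(4n)!}=\frac{\cosh x+\cos x}2-1
\]
is log-concave, since
\[
W'^2-WW''=\frac{\cosh x-\cos x-\sinh x\sin x}2=\Big(\cosh\frac x2\sin\frac x2-\sinh\frac x2\cos\frac x2\Big)^2.
\]
Lemma 1 extends this to all log-concave weights on the nodes $4,8,12,\dots$, and Theorem 3 allows these nodes to be shifted to the right.\qed

\medskip
\noindent\textbf{Proof of the Corollary:} The three grids lie in $[a,M-a]$ with $a=0$, $h/2$ and $h$, so Theorem 1 gives sufficiency. They have exactly two nodes when $M=h$, $2h$ and $3h$. For these values of $M$, \eqref{two} forces $h\le1$, $h\le2$ and $h\le3$.\qed

\section{Applications}

The $j$-th smallest of $\ell$ independent uniform variables has distribution $Beta(j,\ell+1-j)$. Let the rank be chosen at random, independently of the sample, as in the signature representation of a system lifetime \cite{bbr}. By Theorem 1, the selected value has a log-concave density if the rank is log-concave on a progression of step $2$ in $[2,\ell-1]$, or of step $3$ in $[4,\ell-3]$. For step $4$, excluding a fixed number of extreme ranks is not enough.

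Theorem 2 applies in the same way to random sums. Let $J\ge1$ be an independent count with a log-concave distribution. Infinite support is allowed, by truncation. The sum of $J$ independent standard Gamma variables of shape $h$ then has a log-concave density for $1\le h\le2$. So does arrival number $4J+1$ of a Poisson process. The proof of Lemma 4, with $h=4$ and $r=3$, shows that arrival number $4J$ need not.

With equal weights, we find that $x^rE_{h,r+1}(x^h)$ is log-concave when $h\le2$ and $r\ge\max\{0,h-1\}$, and when $h\le4$ and $r\ge h$. For $h>4$ it is not log-concave for any $r\ge0$. The case $r=0$, $h<1$ is the result of \cite{gs}. In the other direction, letting $h\to0$ in the Corollary recovers the continuous theorem of \cite{mu}.

Finally, suppose that a density on $[0,1]$ is estimated from data $x_1,\dots,x_\ell$ by the average $f_M$ of the densities $Beta(Mx_i+1,M(1-x_i)+1)$, so that a smaller $M$ means more smoothing. Theorem 3 shows that if $f_M^{1/M}$ is concave for one value of $M$, then it is concave for every smaller positive value. Every data set thus has a critical bandwidth for this property, as it has for unimodality under the Gaussian kernel \cite{silverman}.

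\end{document}
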